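\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\spann}{{\rm span}}
\newcommand{\J}{{\cal J}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}

\title{Minimal Subspace Segmentation:\\ An Exact Criterion and Sharp Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples from $K$ subspaces can be segmented by searching for a partition into $K$ pieces, each larger than the smallest subspace dimension, whose ranks add up to at most the sum of the dimensions. Zhang and Xia proved that the minimal subspace segmentation (MSS) is the only solution, under two restrictions on the intersections and with a number of samples per subspace that grows linearly in $K$. This paper replaces their three conditions by a necessary and sufficient one. The criterion yields a single weaker restriction on the intersections, which is necessary for large samples, and a sample bound that stays bounded as $K$ grows. Examples show that the bound is sharp. For subspaces of equal dimension, no condition remains. We also obtain a sample bound independent of $K$ for a class of degenerately intersected samples, and we determine exactly when the rank-restricted self-expressive model has a unique solution.
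\end{abstract}

\noindent{\bf Keywords:} Subspace learning $\cdot$ Clustering $\cdot$ Rank restriction $\cdot$ Identifiability $\cdot$ Sample complexity

\section{Introduction}\label{sec:intro}

In subspace segmentation, one observes finitely many vectors lying on several unknown subspaces and has to group them by subspace. The problem is hardest when the subspaces have large intersections. Low-rank representation \cite{LRR} recovers independent subspaces. Sparse subspace clustering \cite{SSC} tolerates some intersection, but its guarantees require a bound on the affinity between the subspaces \cite{SC}.

Zhang and Xia \cite{ZX} developed a theory that involves no angles. They defined the minimal subspace segmentation (MSS) of a sample set and proposed to detect it by ranks alone. Suppose that the MSS has $K$ segments, and that the $k$-th one has $n_k$ samples spanning a subspace $\cS_k$ of dimension $d_k$. Let $d=\sum_kd_k$ and $d_{\min}=\min_kd_k$. The candidates are the unordered index partitions in
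\begin{align}\label{J}
 \J=\J(K,d,d_{\min})=\Big\{\{J_1,\cdots,J_K\}:\ \min_i|J_i|>d_{\min},\ \sum_i r(J_i)\le d\Big\},
\end{align}
where $r(A)$ is the rank of the samples indexed by $A$. The partition $J^*$ of the MSS is one of them, so the MSS is detected when $\J$ is a singleton. Let
\[
 d_{\rm int}=\max_{k\ne j}\dim(\cS_k\cap\cS_j),\qquad
 d_0=\max_k\dim\Big(\cS_k\cap\sum_{j\ne k}\cS_j\Big).
\]
The main theorem of \cite{ZX}, its Theorem 5,\footnote{Statements of \cite{ZX} are numbered as in the arXiv version.} says that $\J$ is a singleton if the samples satisfy the nondegeneracy assumption (\ref{assumption}) recalled below and
\begin{align}\label{cond:ZX}
 d_{\rm int}<d_{\min},\qquad d_0\le d_{\min},\qquad n_k>d_k+(K-1)d_0,\quad\forall k.
\end{align}
The recovery guarantee for their optimization model rests on this theorem. It leaves three questions.

(1) Which subspace arrangements can be detected? Examples in \cite{ZX} show that neither of the first two conditions in (\ref{cond:ZX}) can simply be deleted, but they do not identify the detectable arrangements.

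(2) How many samples are needed? The last condition is the only one for which \cite{ZX} gives no example. For fixed dimensions and $d_0>0$, it asks for order $K^2$ samples in total.

(3) What remains true if the segments are intersected degenerately?

We answer the first two questions completely and the third in part. The contributions are as follows.

1. Under the same nondegeneracy assumption, we give a necessary and sufficient condition for the singleness of $\J$ (Theorem \ref{thm:exact}). It applies to every arrangement and all sample numbers, and it involves only the $n_k$ and the dimensions of sums of the subspaces.

2. We replace $d_{\rm int}$ and $d_0$ by the mean overlap
\begin{align}\label{def:dbar}
 \bar d=\max_{T\subseteq\{1,\cdots,K\},\,|T|\ge2}\ \frac{\sum_{k\in T}d_k-\dim\sum_{k\in T}\cS_k}{|T|-1},
\end{align}
which is at most $d_0$, and prove that $\J$ is a singleton if
\begin{align}\label{cond:new}
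 \bar d<d_{\min},\qquad
 n_k>d_k+\bar d\,\min\Big\{K-2,\ \frac{d_k-d_{\min}-1}{d_{\min}+1-\bar d}\Big\},\quad\forall k
\end{align}
(Theorem \ref{thm:explicit}). These conditions are strictly weaker than (\ref{cond:ZX}). They ask for only order $K$ samples in total.

3. Both conditions in (\ref{cond:new}) are sharp. Every arrangement with $\bar d\ge d_{\min}$ fails to be detected once the samples are numerous enough (Theorem \ref{thm:necessary}), and the sample bound is attained (Examples \ref{eg:1} and \ref{eg:2}).

4. The sample bound disappears if the pieces are required to be rank deficient (Theorem \ref{thm:deficient}). Nondegenerate intersection can be replaced by a lower bound on the ranks of small sample sets (Theorem \ref{thm:degenerate}).

5. The criterion is also necessary and sufficient for the uniqueness of the solution of the self-expressive model in \cite{ZX} (Theorem \ref{thm:model}).

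Section \ref{sec:mss} recalls the definitions and computes the rank of an arbitrary set of samples. Section \ref{sec:detect} contains the criterion, the explicit conditions and their sharpness. Section \ref{sec:other} treats the two variants. Section \ref{sec:model} discusses the optimization model and compares our results with related work.

\section{Minimal Subspace Segmentation}\label{sec:mss}

Let $X=[x_1,\cdots,x_n]$ be the real sample matrix, and let $X_A$ be its submatrix with column indices in $A$. We write $[K]=\{1,\cdots,K\}$.

\subsection{Definitions and Assumptions}

The notions in this subsection are those of \cite{ZX}. A set of vectors of rank $p$ is \emph{nondegenerate} if any $q$ of them have rank $\min\{p,q\}$. As in the detection theory of \cite{ZX}, we consider an MSS without a pure (outlier) segment.

\begin{definition}
A partition $J^*=\{J_1^*,\cdots,J_K^*\}$ gives an MSS if each segment $X_k=X_{J_k^*}$ is nondegenerate, its size $n_k$ exceeds its rank $d_k$, and the subspaces $\cS_k=\spann(X_k)$ are distinct.

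For an index set $A$ disjoint from $J_k^*$, let $Z_k(A)$ be the orthogonal projection of $X_k$ onto the orthogonal complement of $\cS_k\cap\spann(X_A)$ in $\cS_k$. The MSS is intersected nondegenerately if every $Z_k(A)$ is zero or nondegenerate.
\end{definition}

We fix an MSS with $K\ge2$. Except in Subsection \ref{sec:degenerate}, we assume that
\begin{align}\label{assumption}
 \mbox{(i) no sample lies in two of the $\cS_k$;}\qquad
 \mbox{(ii) the MSS is intersected nondegenerately.}
\end{align}
By (i), no $\cS_k$ contains another. Conversely, take any subspaces of which none contains another, and draw $n_k>d_k$ independent standard Gaussian samples from each $\cS_k$. With probability 1 they form an MSS satisfying (\ref{assumption}), because the columns of $Z_k(A)$ are independent Gaussian vectors once $X_A$ is fixed; compare \cite[Theorem 4]{ZX}.

We abbreviate $m=d_{\min}$ and $s=m+1$. For $T\subseteq[K]$, let
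\[
 J_T^*=\bigcup_{k\in T}J_k^*,\qquad n_T=|J_T^*|,\qquad \cS_T=\sum_{k\in T}\cS_k,\qquad \rho(T)=\dim\cS_T .
\]

\subsection{Ranks of Sample Sets}

The analysis in \cite{ZX} estimates the rank of a piece from below. We use an exact formula instead. For generic points on subspaces it is due to Lov\'asz \cite{Lov}; see \cite{BCF} for its role in polymatroid theory and the related work of Helgason and McDiarmid. We derive it from (ii) for completeness.

\begin{lemma}\label{lma:rank}
For every index set $A$,
\begin{align}\label{eq:rank}
 r(A)=\min_{T\subseteq[K]}\big\{\rho(T)+|A\setminus J_T^*|\big\}.
\end{align}
\end{lemma}
\begin{proof}
For every $T$ we have
\begin{align}\label{eq:upper}
 r(A)\le r(A\cup J_T^*)\le\rho(T)+|A\setminus J_T^*|.
\end{align}
Let $B\subseteq J_k^*$ and let $A'$ be disjoint from $J_k^*$. On $\cS_k$, the projection defining $Z_k(A')$ has the same kernel as the quotient map by $\spann(X_{A'})$. Hence $r(A'\cup B)-r(A')$ is the rank of the columns of $Z_k(A')$ indexed by $B$. By (ii),
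\begin{align}\label{eq:step}
 r(A'\cup B)=\min\big\{r(A')+|B|,\ r(A'\cup J_k^*)\big\}.
\end{align}
Now modify $A$ for $k=1,\cdots,K$ in turn. By (\ref{eq:step}), at step $k$ we can either delete $A\cap J_k^*$ and lower the rank by exactly $|A\cap J_k^*|$, or add all of $J_k^*$ and keep the rank. The final set is $J_T^*$, where $T$ collects the steps of the second kind. Thus $r(A)=\rho(T)+|A\setminus J_T^*|$.
\end{proof}

We call a minimizer $T$ in (\ref{eq:rank}) a \emph{type} of $A$. The empty set is a type of $A$ exactly when $r(A)=|A|$.

\begin{lemma}\label{lma:type}
The following statements hold.
\begin{itemize}
 \item[(a)] If $T$ is a type of $A$, then $\cS_T\subseteq\spann(X_A)$. The only type of $J_k^*$ is $\{k\}$.
 \item[(b)] If $|A|>m$, then $r(A)\ge m$. Equality implies $A\subseteq J_k^*$ for some $k$ with $d_k=m$.
 \item[(c)] If a partition $J=\{J_1,\cdots,J_K\}$ has rank sum at most $d$ and $\cS_k\subseteq\spann(X_{J_k})$ for all $k$, then $J=J^*$. This statement needs only (i).
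\end{itemize}
\end{lemma}
\begin{proof}
For a type $T$, both inequalities in (\ref{eq:upper}) are equalities, which gives the inclusion in (a). By (i), a type of $J_k^*$ is then a subset of $\{k\}$. It is nonempty since $n_k>d_k$.

In (b), either $r(A)=|A|>m$, or $A$ has a nonempty type and $\spann(X_A)$ contains some $\cS_k$. In the latter case $r(A)\ge d_k\ge m$. If $r(A)=m$, then $\spann(X_A)=\cS_k$, and $A\subseteq J_k^*$ by (i).

In (c), the bound on the rank sum forces $\spann(X_{J_k})=\cS_k$. Hence $J_k\subseteq J_k^*$ for all $k$ by (i).
\end{proof}

Part (b) is contained in Lemma 1 and Proposition 1 of \cite{ZX}.

\section{Detection of Minimal Subspace Segmentation}\label{sec:detect}

A wrong partition can save rank by merging intersected segments. It must then find other pieces to bring their number back to $K$. It can cut them from the segments of smallest dimension, or it can form linearly independent pieces, possibly dissolving whole segments in doing so. We show that the balance of these operations decides singleness.

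\subsection{A Criterion of Singleness}

Let $\cP$ be a family of pairwise disjoint nonempty subsets of $[K]$. We associate with it
\[
 \rho(\cP)=\sum_{T\in\cP}\rho(T),\qquad
 U=[K]\setminus\bigcup_{T\in\cP}T,\qquad
 t=K-|\cP|,\qquad
 \ell=\big|\{T\in\cP:\rho(T)=m\}\big|.
\]
Here $U$ lists the dissolved segments and $t$ is the number of missing pieces. We call $\cP$ a \emph{merging} if at least one of its members has two or more elements. Let
\[
 L=\{k:d_k=m\},\qquad N=\sum_{k\in L}\lfloor n_k/s\rfloor .
\]
By Lemma \ref{lma:type}(b), a partition in $\J$ has at most $N$ pieces of rank $m$. Define
\begin{align}\label{def:Phi}
 \Phi(\cP)=\rho(\cP)+\max\Big\{n_U,\ \ tm+\frac{n_U}{s},\ \ ts+\ell-N\Big\}.
\end{align}
The members counted by $\ell$ are singletons from $L$, so $\ell\le|L|\le N$. The second term of the maximum is a convex combination of $ts$ and $n_U$. Hence
\begin{align}\label{eq:simple}
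 \Phi(\cP)\le\rho(\cP)+\max\{n_U,ts\}.
\end{align}

The next two lemmas pass from wrong partitions to mergings and back.

\begin{lemma}\label{lma:lower}
If $J\in\J$ and $J\ne J^*$, there is a merging $\cP$ with $\Phi(\cP)\le\sum_ir(J_i)$.
\end{lemma}
\begin{proof}
Choose a type $T_i$ of each $J_i$, and set $T_i'=T_i\setminus(T_1\cup\cdots\cup T_{i-1})$. Let $\cP$ consist of the nonempty $T_i'$. Exactly $t$ of the $T_i'$ are empty, and $U$ is disjoint from every $T_i$. Let $u_i=|J_i\cap J_U^*|$, so that $\sum_iu_i=n_U$. Let $\epsilon_i=1$ if $r(J_i)=m$, and $\epsilon_i=0$ otherwise. We claim that
\begin{align}
 r(J_i)&\ge\rho(T_i)+u_i\ge\rho(T_i')+u_i,\label{eq:A}\\
 r(J_i)&\ge\max\{\rho(T_i'),m\}+u_i/s,\label{eq:B}\\
 r(J_i)&\ge\max\{\rho(T_i'),s\}-\epsilon_i.\label{eq:C}
\end{align}
The first line follows from the definition of a type. It implies (\ref{eq:B}) if $T_i\ne\emptyset$, because then $\rho(T_i)\ge m$. If $T_i=\emptyset$, we use $|J_i|\ge s$ to get
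\[
 r(J_i)=|J_i|=\frac ms|J_i|+\frac1s|J_i|\ge m+\frac{u_i}s .
\]
Inequality (\ref{eq:C}) follows from (\ref{eq:A}) and Lemma \ref{lma:type}(b).

Sum each line over $i$ and use $\sum_i\epsilon_i\le N$. The three sums give the three terms in (\ref{def:Phi}), so $\Phi(\cP)\le\sum_ir(J_i)\le d$.

If $\cP$ were not a merging, we would have $d\ge\rho(\cP)+n_U=d+\sum_{k\in U}(n_k-d_k)$, and so $U=\emptyset$. The $T_i'$ would then be the $K$ singletons, and Lemma \ref{lma:type}(a),(c) would give $J=J^*$.
\end{proof}

The three bounds were obtained separately. The next lemma shows that there is no further obstruction.

\begin{lemma}\label{lma:construct}
If a merging $\cP$ has $\Phi(\cP)\le d$, then $\J$ contains a partition other than $J^*$.
\end{lemma}
\begin{proof}
If $k\in U\cap L$, add $\{k\}$ to $\cP$. The three expressions whose maximum is $\Phi(\cP)$ change by $m-n_k$, $-n_k/s$ and $0$. Hence we may assume $U\cap L=\emptyset$.

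Let $G=d-\rho(\cP)$ and $c=\max\{0,ts-G\}$. The second term in (\ref{def:Phi}) gives $G\ge tm$, so $c\le t$. The third term and $\ell\le N$ give $\ell+c\le N$. Moreover,
\begin{align}\label{eq:budget}
 cm+\max\{n_U,(t-c)s\}\le G .
\end{align}
Indeed, if $c=0$, then $ts\le G$, and $n_U\le G$ by the first term. If $c>0$, then $G=ts-c=cm+(t-c)s$, and the second term gives $n_U\le s(G-tm)=(t-c)s$.

We now choose $K$ disjoint index sets of size $s$, called seeds, and label each by a subset of $[K]$.

(1) Choose $\ell+c$ seeds, each inside some $J_k^*$ with $k\in L$ and labeled by $\{k\}$. Include one for each of the $\ell$ members of $\cP$ with $\rho(T)=m$. This is possible since $\ell+c\le N$ and every $n_k\ge s$.

(2) For each member $T$ with $\rho(T)\ge s$, choose a seed labeled by $T$ among the unused indices of $J_T^*$. Skip $T$ if fewer than $s$ such indices are left, and let $v$ be the number of skipped members. If $T$ is skipped, then every $k\in T$ has lost indices in step (1), so there is already a seed labeled by $\{k\}$.

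(3) Choose $t-c+v$ seeds labeled by $\emptyset$. Take their indices from $J_U^*$, which is so far untouched, as long as possible, and from any unused indices afterwards.

The number of seeds is $(\ell+c)+(|\cP|-\ell-v)+(t-c+v)=K$. Step (3) is possible because $n\ge Ks$.

Every $k\notin U$ belongs to some label, and we add the unused indices of $J_k^*$ to a seed with such a label. We add the unused indices of $J_U^*$ to any seed. This gives a partition $J=\{J_i\}$ with $|J_i|\ge s$ and labels $T_i$. By construction,
\[
 \sum_i\rho(T_i)\le\rho(\cP)-vs+cm,\qquad
 \sum_i|J_i\setminus J_{T_i}^*|=\max\{n_U,(t-c+v)s\}.
\]
Together with (\ref{eq:upper}) and (\ref{eq:budget}), these give
\begin{align}\label{eq:cost}
 \sum_ir(J_i)\le\sum_i\big(\rho(T_i)+|J_i\setminus J_{T_i}^*|\big)\le\rho(\cP)+cm+\max\{n_U,(t-c)s\}\le d .
\end{align}
Thus $J\in\J$.

If $J=J^*$, equality holds throughout (\ref{eq:cost}), so each label is a type of its piece. By Lemma \ref{lma:type}(a), all labels are then singletons. But $\cP$ has a member with at least two elements. Either it is a label, or it was skipped and $\emptyset$ is a label. Hence $J\ne J^*$.
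\end{proof}

Lemmas \ref{lma:lower} and \ref{lma:construct} together prove our main theorem.

\begin{theorem}\label{thm:exact}
Let $X$ have an MSS satisfying (\ref{assumption}). Then $\J(K,d,d_{\min})=\{J^*\}$ if and only if $\Phi(\cP)>d$ for every merging $\cP$.
\end{theorem}

The criterion does not involve the positions of the samples, and the number of its inequalities depends only on $K$.

\subsection{Explicit Conditions of Singleness}

For a family $\cP$ as above, let $\mu=\sum_{T\in\cP}(|T|-1)$. It is a merging exactly when $\mu\ge1$. By counting and by (\ref{def:dbar}),
\begin{align}\label{eq:mu}
 t=\mu+|U|,\qquad \rho(\cP)\ge d-\sum_{k\in U}d_k-\mu\bar d .
\end{align}

\begin{theorem}\label{thm:explicit}
Let $X$ have an MSS satisfying (\ref{assumption}). If $\bar d<d_{\min}$ and
\[
 n_k>d_k+\bar d\,\min\{K-2,\tau_k\},\qquad \tau_k=\frac{d_k-d_{\min}-1}{d_{\min}+1-\bar d},
\]
for all $k$, then $\J(K,d,d_{\min})=\{J^*\}$.
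\end{theorem}
\begin{proof}
Suppose that a merging has $\Phi(\cP)\le d$. By (\ref{eq:mu}), the first two terms in (\ref{def:Phi}) give
\begin{align}\label{eq:two}
 \sum_{k\in U}(n_k-d_k)\le\mu\bar d,\qquad
 \mu(m-\bar d)\le\sum_{k\in U}\Big(d_k-m-\frac{n_k}s\Big).
\end{align}
The second inequality shows that $U\ne\emptyset$, so $\mu\le K-2$. The first then gives $n_k\le d_k+(K-2)\bar d$ for each $k\in U$. For these $k$, the hypothesis therefore says that
\[
 n_k>d_k+\bar d\,\tau_k=s(\tau_k+1),
\]
where the equality uses $(s-\bar d)\tau_k=d_k-s$. Consequently,
\[
 d_k-m-\frac{n_k}s<d_k-s-\tau_k=(m-\bar d)\tau_k .
\]
The second inequality in (\ref{eq:two}) now gives $\mu<\sum_{k\in U}\tau_k$, while the first gives $\bar d\sum_{k\in U}\tau_k<\mu\bar d$. These contradict each other since $\bar d\ge0$. Theorem \ref{thm:exact} completes the proof.
\end{proof}

To compare this with (\ref{cond:ZX}), add the subspaces indexed by $T$ one at a time. The second one raises the dimension by at least $d_k-d_{\rm int}$, and each later one by at least $d_k-d_0$. Hence
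\begin{align}\label{eq:d0}
 \rho(T)\ge\sum_{k\in T}d_k-d_{\rm int}-(|T|-2)d_0\quad(|T|\ge2),\qquad
 \bar d\le d_0-\frac{d_0-d_{\rm int}}{K-1}\le d_0 .
\end{align}
In particular, $d_{\rm int}<m$ and $d_0\le m$ imply $\bar d<m$. Thus (\ref{cond:ZX}) implies (\ref{cond:new}).

\begin{corollary}\label{coro}
Under (\ref{assumption}), $\J$ is a singleton in each of the following cases.
\begin{itemize}
 \item[(a)] $d_{\rm int}<m$, $d_0\le m$, and $n_k>d_k+\dfrac{d_k-m-1}{m+1-d_0}\,d_0$ for all $k$.
 \item[(b)] $\bar d<m$, and $n_k\ge(m+1)(d_k-m)$ for all $k$.
 \item[(c)] $\bar d\le m/2$, and $n_k\ge2d_k-m$ for all $k$.
 \item[(d)] $K=2$, or all the $d_k$ are equal.
\end{itemize}
\end{corollary}
\begin{proof}
In each case $\bar d<m$. For (d), this holds because no subspace contains another, so $d_{\rm int}<m$ and $d_0\le m$. The sample condition in (\ref{cond:new}) follows from $n_k>d_k$ if $K=2$ or $d_k\le s$. This settles (d).

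If $d_k>s$, the function $f(x)=d_k+x(d_k-s)/(s-x)$ is strictly increasing on $[0,s)$, and it suffices to have $n_k>f(\bar d)$. Cases (a), (b) and (c) follow from $f(\bar d)\le f(d_0)$, from $f(m)=s(d_k-m)$, and from $f(s/2)=2d_k-s$, respectively.
\end{proof}

Case (a) keeps the intersection conditions of \cite{ZX} and replaces the factor $K-1$ by a constant. Case (d) removes the sample condition from \cite[Corollary 2]{ZX}.

\subsection{Sharpness of the Explicit Conditions}

The restriction $\bar d<d_{\min}$ is necessary for each individual arrangement.

\begin{theorem}\label{thm:necessary}
Assume (\ref{assumption}). If $\bar d\ge m$ and $N\ge K-1$, or if $\bar d\ge m+1$, then $\J$ is not a singleton. Hence, for fixed subspaces, $\J$ is a singleton for all sufficiently large $n_1,\cdots,n_K$ if and only if $\bar d<d_{\min}$.
\end{theorem}
\begin{proof}
Let $T$ attain the maximum in (\ref{def:dbar}), and let $\cP$ consist of $T$ and the singletons outside $T$. Then $U=\emptyset$, $t=|T|-1$, $\rho(\cP)=d-t\bar d$ and $\ell\le K-1-t$. If $N\ge K-1$, we get $ts+\ell-N\le tm$, so $\Phi(\cP)=d-t(\bar d-m)$. For any $N$, (\ref{eq:simple}) gives $\Phi(\cP)\le d-t(\bar d-s)$. Theorem \ref{thm:exact} proves the first assertion. The second follows from the first and Theorem \ref{thm:explicit}.
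\end{proof}

The sample bound matters only for subspaces of dimension greater than $m+1$. In both examples below, $1\le w\le m$ and $D>m+1$ are integers, and the samples satisfy (\ref{assumption}). We put $\tau=(D-s)/(s-w)$, so that $D+w\tau=s(\tau+1)$.

\begin{example}\label{eg:1}
Let $w<m$ and $K\ge3$. Take positive integers $u,\mu$ with $\mu/u=\min\{K-2,\tau\}$ and $u+\mu<K$. Let $\cS_k=W\oplus Q_k$, where $W,Q_1,\cdots,Q_K$ are independent subspaces and $\dim W=w$. Let the first $u$ subspaces have dimension $D$ and
\[
 D<n_k\le D+w\min\{K-2,\tau\}.
\]
Let the others have dimension $m$ and any numbers $n_k>m$ of samples.
\end{example}

Here $\bar d=d_0=d_{\rm int}=w$. Let $\cP$ consist of one set of $\mu+1$ indices greater than $u$, and of the other indices greater than $u$ as singletons. Then $t=u+\mu$ and $\rho(\cP)=d-(uD+\mu w)$. We have $n_U\le uD+\mu w$. We also have $ts\le uD+\mu w$, since $\mu/u\le\tau$. By (\ref{eq:simple}) and Theorem \ref{thm:exact}, $\J$ is not a singleton. If instead the first $u$ sample numbers all exceed the displayed bound, $\J$ is a singleton by Theorem \ref{thm:explicit}.

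Suitable $u,\mu$ exist if $K-2\le\tau$ or $\tau$ is an integer (take $u=1$), and if $K>D-w$ (take $u=s-w$ and $\mu=D-s$). Thus both terms of the minimum in (\ref{cond:new}) are attained.

The next example covers the remaining values of $d_{\rm int}$ and $d_0>0$ allowed in (\ref{cond:ZX}).

\begin{example}\label{eg:2}
Let $0\le v<w$ and $D<\nu<D+w\tau$ be integers. Let $u$ be a large multiple of $s-w$, and put $\mu=u\tau$ and $K=u+\mu+1$. In a space $W$ of dimension $2w-v$, choose $w$-dimensional subspaces $W_1,\cdots,W_K$, any two of which span $W$. Let $\cS_k=W_k\oplus Q_k$ with independent $W,Q_1,\cdots,Q_K$. The first $u$ subspaces have dimension $D$ and $\nu$ samples each. The others have dimension $m$ and any numbers $n_k>m$ of samples.
\end{example}

Now $d_{\rm int}=v$ and $d_0=w$. Let $\cP$ have the single member $\{u+1,\cdots,K\}$, and let $\epsilon=D+w\tau-\nu>0$. Then $t=u+\mu$, $\ell=0$, and
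\[
 d-\rho(\cP)=uD+\mu w-(w-v)=ts-(w-v).
\]
The three terms of the maximum in (\ref{def:Phi}) are $ts-u\epsilon$, $ts-u\epsilon/s$ and $ts-N$, where $N\ge\mu+1$. For large $u$, all are at most $ts-(w-v)$, and $\J$ is not a singleton. Therefore, no sample number below the threshold of Corollary \ref{coro}(a) works for all $K$.

\section{Detection under Modified Restrictions}\label{sec:other}

\subsection{Rank-deficient Pieces}

The wrong partitions in the two examples have linearly independent pieces, which no MSS has. Excluding such pieces removes the sample condition. Following \cite{ZX}, we call a piece \emph{nonextendable} if its span contains no sample from outside the piece.

\begin{theorem}\label{thm:deficient}
Assume (\ref{assumption}), and let $J$ be a partition into $K$ pieces with $r(J_i)<|J_i|$ for all $i$. Then $J=J^*$ in each of the following cases.
\begin{itemize}
 \item[(a)] $\bar d<d_{\min}$ and $\sum_ir(J_i)\le d$.
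 \item[(b)] Every piece is nonextendable.
\end{itemize}
\end{theorem}
\begin{proof}
Define $T_i$, $T_i'$, $u_i$ and $\cP$ as in the proof of Lemma \ref{lma:lower}. Every $T_i$ is now nonempty, so $r(J_i)\ge\max\{\rho(T_i'),m\}+u_i$. In case (a), summation and (\ref{eq:mu}) give
\[
 d\ge\rho(\cP)+tm+n_U\ge d+\mu(m-\bar d)+\sum_{k\in U}(n_k-d_k+m).
\]
Hence $\mu=0$ and $U=\emptyset$, and Lemma \ref{lma:type}(a),(c) give $J=J^*$.

In case (b), the span of each piece contains some $\cS_k$ by Lemma \ref{lma:type}(a), so the piece contains $J_k^*$. There are $K$ disjoint pieces and $K$ segments, so $J=J^*$.
\end{proof}

Part (b) tests a proposed $K$-partition by $O(nK)$ rank computations, for any arrangement and any sample numbers. It should be compared with \cite[Proposition 3]{ZX}, which does not ask for rank deficiency but uses $J\in\J$ and the sample bound in (\ref{cond:ZX}).

\subsection{Degenerate Intersection}\label{sec:degenerate}

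In this subsection we assume only (i), so Lemma \ref{lma:rank} is not available. Let
\[
 g=\min\{r(A):|A|=m+1\}.
\]
Always $g\le m$, and (ii) implies $g=m$ by Lemma \ref{lma:type}(b).

\begin{theorem}\label{thm:degenerate}
Let $X$ have an MSS satisfying (i). Then $\J=\{J^*\}$ in each of the following cases.
\begin{itemize}
 \item[(a)] $\bar d<g$, and $n_k>d_k+(K-1)d_0$ for all $k$.
 \item[(b)] $d_0<g$, and $n_k>\dfrac{2g(d_k-1)}{g-d_0}$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $J\in\J$ and $J_{ik}=J_i\cap J_k^*$. Whenever possible, assign $k$ to one index $i$ with $|J_{ik}|\ge d_k$. Let $T_i$ be the set of $k$ assigned to $i$, and let $\cP$ consist of the nonempty $T_i$. The segments are nondegenerate, so $\cS_{T_i}\subseteq\spann(X_{J_i})$, and $r(J_{ik})=|J_{ik}|<d_k$ for $k\in U$.

It suffices to prove $U=\emptyset$. Then (\ref{eq:mu}) gives $d\ge\rho(\cP)+tg\ge d+t(g-\bar d)$. In both cases $g>\bar d$, so $t=0$, and Lemma \ref{lma:type}(c) applies.

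Suppose that $U\ne\emptyset$. Let $b_{ik}$ be the rank of $X_{J_{ik}}$ modulo $\sum_{j\ne k}\cS_j$, and let $b_i=\sum_{k\in U}b_{ik}$. Adding the sets $J_{ik}$ with $k\in U$ to $\cS_{T_i}$ one at a time, we get
\begin{align}\label{eq:b}
 r(J_i)\ge\rho(T_i)+b_i .
\end{align}
If $T_i\ne\emptyset$, then $\rho(T_i)\ge d_0+\sum_{k\in T_i}(d_k-d_0)$ by (\ref{eq:d0}).

(a) We use the count in \cite[Lemma 2]{ZX}. For $k\in U$, we have $b_{ik}\ge|J_{ik}|-d_0$. If $T_i=\emptyset$, the first set added contributes its full size. Hence, for every $i$,
\[
 r(J_i)\ge d_0+\sum_{k\in T_i}(d_k-d_0)+\sum_{k\in U}(|J_{ik}|-d_0).
\]
Summation gives $d\ge d+\sum_{k\in U}\big(n_k-d_k-(K-1)d_0\big)>d$, a contradiction.

(b) Let $\lambda=1-d_0/g\in(0,1]$. If $T_i=\emptyset$, then $r(J_i)\ge\max\{g,b_i\}\ge(1-\lambda)g+\lambda b_i=d_0+\lambda b_i$. With (\ref{eq:b}) for the other pieces, we obtain for every $i$
\begin{align}\label{eq:lambda}
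 r(J_i)\ge d_0+\sum_{k\in T_i}(d_k-d_0)+\lambda b_i .
\end{align}
Fix $k\in U$, and note that $d_k\ge2$ and $d_k>d_0$. We average over arcs, in the manner of Katona's cycle method \cite{Kat}. Arrange $J_k^*$ on a circle so that each $J_{ik}$ is consecutive. Each of the $n_k$ arcs of length $d_k$ spans $\cS_k$. So the $b_{ik}$ of the sets $J_{ik}$ meeting a given arc add up to at least $d_k-d_0$. Each $J_{ik}$ meets at most $|J_{ik}|+d_k-1\le2(d_k-1)$ arcs. Therefore
\[
 \lambda\sum_ib_{ik}\ge\frac{\lambda n_k(d_k-d_0)}{2(d_k-1)}>d_k-d_0 .
\]
Summing (\ref{eq:lambda}) now gives $d>Kd_0+\sum_k(d_k-d_0)=d$, a contradiction.
\end{proof}

Part (a) also contains the theorem of Zhang and Xia. Some hypothesis on $g$ is needed there: in \cite[Example 2]{ZX}, singleness fails under (\ref{cond:ZX}), with $g\le4$ and $\bar d\ge22/5$. We do not claim that the sample bounds of Theorem \ref{thm:degenerate} are optimal.

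\section{Computable Modeling for Minimal Subspace Segmentation}\label{sec:model}

\subsection{Minimal Subspace Detectable Representation}

A representation matrix is a matrix $C$ with $X=XC$. It is a \emph{minimal subspace detectable representation} (MSDR) of the given MSS if the connected components of the graph of $|C|+|C|^T$ are $J_1^*,\cdots,J_K^*$ \cite{ZX}. We call a representation matrix \emph{admissible} if it has rank $d$ and is block-diagonal along some partition into $K$ pieces of size greater than $d_{\min}$.

Zhang and Xia minimize the $\ell_1$-norm of the off-diagonal blocks of $C$ over all $J\in\J$ and all symmetric positive semidefinite representation matrices of rank $d$. Their Theorem 10 shows that this model gives an MSDR under (\ref{cond:ZX}). We can now say exactly when it does.

\begin{theorem}\label{thm:model}
Under (\ref{assumption}), the following statements are equivalent.
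\begin{itemize}
 \item[(a)] $\Phi(\cP)>d$ for every merging $\cP$.
 \item[(b)] Every admissible matrix is an MSDR.
 \item[(c)] The above model has a unique optimal matrix $C$.
\end{itemize}
In particular, all three hold under (\ref{cond:new}).
\end{theorem}
\begin{proof}
We first recall the argument of \cite{ZX}. Let $C$ be admissible along $J^*$, with blocks $C_k$. Since $X_k=X_kC_k$ and the ranks of the blocks add up to $d$, each $C_k$ has rank $d_k$. If $C_k$ split into diagonal blocks of positive orders $a$ and $n_k-a$, its rank would be at least $\min\{a,d_k\}+\min\{n_k-a,d_k\}>d_k$. Thus $C$ is an MSDR. If $C_k$ is symmetric, it fixes the row space of $X_k$ and has rank $d_k$, so it is the orthogonal projector onto that space. These projectors form an admissible matrix $C^*$, so the optimal value of the model is zero.

The partition of any admissible matrix belongs to $\J$, since the block on $J_i$ has rank at least $r(J_i)$. By Theorem \ref{thm:exact}, (a) therefore implies (b) and (c).

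If (a) fails, take $J\in\J$ with $J\ne J^*$. Since $\sum_ir(J_i)\le d<n$, there are integers $r_i$ with $r(J_i)\le r_i\le|J_i|$ and $\sum_ir_i=d$. Let the block of $C$ on $J_i$ be an orthogonal projector of rank $r_i$ whose range contains the row space of $X_{J_i}$. Then $C$ is admissible and optimal. If it were an MSDR, each of the $K$ pieces would be a union of sets $J_k^*$, forcing $J=J^*$. So $C$ is not an MSDR and differs from $C^*$. Both (b) and (c) fail.
\end{proof}

The algorithms of \cite{ZX} drop the size restriction and rely on normalized cuts to avoid small pieces. Some such safeguard is necessary whenever $d_{\rm int}\ge1$. Merging two intersected segments and making one sample a piece of its own gives $K$ pieces with rank sum at most $d$. The last construction then yields a wrong solution with objective value zero.

\subsection{Comparison with Related Work}

The closest result is \cite[Theorem 5]{ZX}, and we know of no later improvement of it. To illustrate the gain in samples, let $K=100$, $d_{\min}=9$ and $d_0=5$. For a subspace of dimension 12, condition (\ref{cond:ZX}) requires 508 samples. Corollary \ref{coro}(a) requires 15, and Example \ref{eg:1} shows that 14 may fail. The synthetic experiments of \cite{ZX} use five subspaces of equal dimension with 50 samples each. Those with dimension at least 10 violate (\ref{cond:ZX}), but all are covered by Corollary \ref{coro}(d).

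To illustrate the gain in arrangements, take generic subspaces of $\mathbb R^p$ with $\max_kd_k<p\le d$. Then $\rho(T)=\min\{p,\sum_{k\in T}d_k\}$ and $d_0=\min\{\max_kd_k,\ d-p\}$. If the dimensions are not all equal, (\ref{cond:ZX}) requires $d-p\le d_{\min}$. The condition $\bar d<d_{\min}$ says that $\sum_{k\in T}(d_k-m)<p-m$ whenever $|T|\ge2$, which is equivalent to
\[
 d-p<(K-1)d_{\min}.
\]
The allowed dependence among the subspaces is thus larger by a factor of about $K-1$.

Poling and Lerman \cite[Theorem 2]{PL} minimize the $q$-norm of the vector of piece ranks. They prove recovery for random samples from subspaces of a common dimension $m$ when $q>\ln K/\ln(1+1/m)$. Their theorem covers neither the rank sum ($q=1$) nor unequal dimensions.

That $d_k+1$ generic samples per subspace determine the segmentation in principle is known; see \cite[Corollary 1]{ZX} and the analyses of sparsest representations in \cite{Yang} and \cite[Appendix B]{WWS}. Our results concern whether the rank restriction in (\ref{J}) singles out that segmentation. By Theorem \ref{thm:necessary} and the examples, this is a strictly stronger requirement.

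\section{Conclusion}

For nondegenerately intersected samples, we determined exactly when the rank restriction detects the MSS. For large samples the answer is the inequality $\bar d<d_{\min}$, and the number of samples needed per subspace is bounded independently of the number of subspaces.

All these results concern noiseless samples and global solutions. They do not show that the algorithms of \cite{ZX} reach a global solution. The exact sample threshold under degenerate intersection and a quantitative perturbation theory also remain open.

\end{document}
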